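# Theorems of alternative and duality without convexity for generalized fractional programming with random right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu's second dual for generalized fractional programming weights violation more heavily than slack, by the ratio $\kappa$ of the largest denominator to the smallest. We ask how far this asymmetry can replace convexity. For $m\ge2$ arbitrary nonnegative constraint functions and a random positive right-hand side with coordinatewise nonincreasing density, we show that inconsistency is certified by strictly positive multipliers of this kind, except with conditional probability $O_m(\kappa^{-2}\log\kappa)$. This order is optimal, and for $m=2$ we find the exact worst case. We apply the result to the detection of infeasibility by Xu's dual and to the mean gap of its surrogate form.

*Keywords:* Generalized fractional programming; Theorems of alternative; Nonconvex systems; Random right-hand sides; Surrogate duality

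## 1. Introduction

We study the family of generalized fractional programs

$$
\theta(b)=\inf_{x\in K}\Big\{r(x):=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\ \Big|\ h_j(x)\le b_j,\ j=1,\dots,m\Big\},\tag{P}
$$

where $K\subset\mathbb R^n$ is nonempty, $g_i>0$ and $h_j\ge0$ on $K$, $b\in\mathbb R^m_{++}$, and $\inf\emptyset=+\infty$. Constraints that are bounded below take this form after a constant is added to both sides.

Duality for (P) goes back to Crouzeix, Ferland and Schaible [1] and to Jagannathan and Schaible [2]. Xu [3] gave two dual models for convex data. Yang, Yang and Teo [4] treated both under generalized subconvexlikeness, using a theorem of alternative with strictly positive multipliers in the tradition of Fan, Glicksberg and Hoffman [5]. In their form, the second model is

$$
\sup_{v>0}\ \inf_{x\in K}\{r(x)+H(x,v)\},\qquad H(x,v)=\sum_{j=1}^m v_j\max_{1\le i\le p}\frac{h_j(x)-b_j}{g_i(x)}.\tag{D$_2$}
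$$

The term $H$ is not linear in the constraints. Suppose that, for some $\kappa\ge1$,

$$
\max_i g_i(x)\ge\kappa\min_i g_i(x)\quad\text{for all }x\in K.\tag{1.1}
$$

Write $t^+=\max\{t,0\}$ and $\varphi_\kappa(t)=\kappa t^+-(-t)^+$. Then

$$
H(x,v)\ge\frac1{\max_i g_i(x)}\sum_{j=1}^m v_j\,\varphi_\kappa(h_j(x)-b_j),\tag{1.2}
$$

with equality when (1.1) is an equality. If $p\ge2$ and the denominators lie between positive constants, any $\kappa$ can be arranged by multiplying the numerator and denominator of one ratio by a constant. This raises a question that seems not to have been asked. *If all convexity is dropped, how often does the theorem of alternative behind* (D$_2$) *fail?*

For linear multipliers, some convexity is indispensable; see Ruiz Galán [6]. Augmented Lagrangians and penalty functions dispense with it [7,8], and Clarke [9] showed that calmness holds for almost every right-hand side. Probabilistic estimates are known for condition numbers and exact regularization of linear programs [10,11]. However, the usual penalty argument, which bounds each slack by its largest possible value, gives only the rate $1/\kappa$ for our question (Remark 2.1).

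In this paper we show that, for each $m\ge2$ and the distributions of Definition 2.2, the worst-case failure probability has order $\kappa^{-2}\log\kappa$. Section 2 proves this with explicit multipliers. It also gives the exact worst case for $m=2$ and nonincreasing densities, and the optimal leading constant for every $m$ when sums are replaced by maxima. Section 3 applies the result to (D$_2$) and its surrogate form. Section 4 computes the value of (D$_2$) at every right-hand side for equality constraints and continuous data on a compact set.

## 2. Theorems of alternative

In this section, $m\ge2$, $\kappa>0$, $\Gamma$ is any nonempty set and $h:\Gamma\to\mathbb R^m_+$ is any map. Put

$$
I=\{b\in\mathbb R^m_{++}\mid h(x)\le b\text{ has no solution in }\Gamma\}.
$$

This is a *lower set*: if $b\in I$ and $0<b'\le b$, then $b'\in I$. The boundary in $\mathbb R^m_{++}$ of a lower set meets each line parallel to $(1,\dots,1)$ at most once, so it is a null set. In particular, lower sets are Lebesgue measurable.

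**Definition 2.1.** A vector $v\in\mathbb R^m_{++}$ is a *sum certificate of ratio $\kappa$* for $b$ if

$$
\inf_{x\in\Gamma}\sum_j v_j\varphi_\kappa(h_j(x)-b_j)>0.
$$

It is a *max certificate of ratio $\kappa$* for $b$ if

$$
\inf_{x\in\Gamma}\Big\{\kappa\max_j v_j(h_j(x)-b_j)^+-\max_j v_j(b_j-h_j(x))^+\Big\}>0.
$$

Either certificate implies $b\in I$, and the set of $b$ admitting one is open. For lower semicontinuous $h$ on a compact set, a sum certificate of ratio $1$ is the multiplier of [4, Theorem 2.2]. A max certificate bounds trade-offs in the manner of Geoffrion [12], after a choice of units.

**Definition 2.2.** Let $a\ge1$. A random vector $b\in\mathbb R^m_{++}$ is *of class $a$* if it has a density $w(b)\prod_j b_j^{a-1}$, where $w$ is nonincreasing in each coordinate.

Class $1$ contains the uniform distribution on any box $\prod_j(0,c_j)$, as well as vectors with independent exponential coordinates. Large $a$ allows small perturbations of a nominal vector $c>0$. For example, $b_j=c_j\exp(-\xi_j/a)$ is of class $a$ if the $\xi_j$ are independent standard exponentials.

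For $x\in\Gamma$ and $b>0$, define the relative violations and slacks by

$$
e_j(x,b)=\Big(\frac{h_j(x)}{b_j}-1\Big)^+,\qquad s_j(x,b)=\Big(1-\frac{h_j(x)}{b_j}\Big)^+,\qquad e(x,b)=\max_j e_j(x,b).
$$

The multipliers will be built from

$$
D_k(b)=\sup_{x\in\Gamma}\frac{s_k(x,b)}{\max\{1,\kappa e(x,b)\}},\qquad T(b)=\Big(b_k\Big(1+\frac{D_k(b)}\kappa\Big)\Big)_{k=1}^m .
$$

Each $D_k$ takes values in $[0,1]$, is lower semicontinuous, and is nondecreasing in every coordinate of $b$.

**Lemma 2.1.** *If $T(b)\in\operatorname{int}I$, then $b$ has a max certificate of every ratio $\kappa'>\kappa$.*

**Proof.** Put $d_k=D_k(b)$ when this is positive. Give the remaining $d_k$ values in $(0,1]$ so small that $(b_k(1+d_k/\kappa))_k\in I$. Let $v_k=1/(d_kb_k)$. Fix $x\in\Gamma$ and put

$$
X=\max_j v_j(h_j(x)-b_j)^+=\max_j\frac{e_j(x,b)}{d_j}.
$$

Some $j$ has $h_j(x)>b_j(1+d_j/\kappa)$, so $\kappa X>1$. Since all $d_j\le1$, we also have $X\ge e(x,b)$. Hence, for every $k$,

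$$
v_k(b_k-h_k(x))^+=\frac{s_k(x,b)}{d_k}\le\max\{1,\kappa e(x,b)\}\le\kappa X.
$$

The expression defining a max certificate of ratio $\kappa'$ is therefore at least $(\kappa'-\kappa)X\ge(\kappa'-\kappa)/\kappa$. □

Let $\mu_1$ be the measure $at^{a-1}dt$ on $(0,\infty)$, and let $\mu$ be its $m$-fold product. Put

$$
\beta(\kappa)=a^2m(m-1)\frac{\log(1+\kappa)}{\kappa^2}.
$$

**Lemma 2.2.** *If $\Omega\subset I$ is a bounded open lower set, then*

$$
\mu\{b\in\Omega\mid T(b)\notin\Omega\}\le\beta(\kappa)\,\mu(\Omega).
$$

**Proof.** *Step 1: moving one coordinate at a time.* Let $T_k$ multiply the $k$th coordinate of $b$ by $1+D_k(b)/\kappa$ and leave the others fixed. On a line parallel to the $k$th axis, use the variable $z=b_k^a$, in which $\mu_1$ is Lebesgue measure. There $T_k$ has the form $z\mapsto zc(z)$, with $c\ge1$ nondecreasing. This map does not decrease distances, so its inverse is $1$-Lipschitz on its range. By Fubini's theorem,

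$$
\mu(T_k^{-1}N)\le\mu(N)\quad\text{for every Borel set }N.\tag{2.1}
$$

Given $b\in\Omega$, put $b^0=b$ and $b^k=T_k(b^{k-1})$. Since $b^{k-1}\ge b$ and $D_k$ is nondecreasing, we have $b^m\ge T(b)$. Thus, if $T(b)\notin\Omega$, there is a first $k$ with $b^k\notin\Omega$. For this $k$, the point $b^{k-1}$ lies in

$$
N_k=\{b'\in\Omega\mid T_k(b')\notin\Omega\}.
$$

Repeated use of (2.1) gives

$$
\mu\{b\in\Omega\mid T(b)\notin\Omega\}\le\sum_{k=1}^m\mu(N_k).\tag{2.2}
$$

*Step 2: the thickness of $N_k$.* Fix $k$ and write points as $(y,t)$, where $t$ is the $k$th coordinate and $y\in\mathbb R^{m-1}_{++}$. The section of $\Omega$ over $y$ is an interval $(0,V(y))$, possibly empty. For $(y,t)\in\Omega$, put

$$
\rho(y,t)=\inf\{u>0\mid (y/u,t)\in\Omega\},\qquad \psi=\min\Big\{1,\frac{\rho}{\kappa(1-\rho)}\Big\}.
$$

Then $0<\rho<1$, and $(y/u,t)\in\Omega$ if and only if $u>\rho(y,t)$. Both $\rho$ and $\psi$ are nondecreasing in $t$.

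Let $b=(y,t)\in\Omega$, let $x\in\Gamma$ satisfy $h_k(x)<t$, and write $e=e(x,b)$. For $h_k(x)<\tau<V(y)$, we have $((1+e)y,\tau)\ge h(x)$, so this point is outside $\Omega$. Thus $1/(1+e)\le\rho(y,\tau)$, that is,

$$
e\ge\frac{1-\rho(y,\tau)}{\rho(y,\tau)}.\tag{2.3}
$$

It follows that

$$
\frac{t\,s_k(x,b)}{\max\{1,\kappa e\}}=\frac{t-h_k(x)}{\max\{1,\kappa e\}}\le\int_{h_k(x)}^t\psi(y,\tau)\,d\tau .
$$

All other $x$ have $s_k(x,b)=0$. Taking the supremum over $x$, we find that each $(y,t)\in N_k$ satisfies

$$
0<V(y)-t\le\frac{tD_k(y,t)}\kappa\le\frac1\kappa\int_0^{V(y)}\psi(y,\tau)\,d\tau .
$$

The section of $N_k$ over $y$ therefore has $\mu_1$-measure at most

$$
\frac{aV(y)^{a-1}}\kappa\int_0^{V(y)}\psi(y,\tau)\,d\tau\le\frac a\kappa\int_0^{V(y)}\psi(y,\tau)\,d\mu_1(\tau).
$$

Here we applied Chebyshev's integral inequality to the nondecreasing functions $\psi(y,\cdot)$ and $a\tau^{a-1}$. Integration over $y$ yields

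$$
\mu(N_k)\le\frac a\kappa\int_\Omega\psi\,d\mu.\tag{2.4}
$$

*Step 3: the distribution of $\rho$.* Let $\Omega_t=\{y\mid(y,t)\in\Omega\}$. For $0<u\le1$, the subset of $\Omega_t$ on which $\rho<u$ is $u\Omega_t$. With $\nu=a(m-1)\ge1$, homogeneity and integration over $t$ give

$$
\mu\{b\in\Omega\mid\rho(b)<u\}=u^\nu\mu(\Omega).\tag{2.5}
$$

Since $\nu u^{\nu-1}\le\nu$, we obtain

$$
\int_\Omega\psi\,d\mu\le\nu\mu(\Omega)\int_0^1\min\Big\{1,\frac u{\kappa(1-u)}\Big\}du=\nu\mu(\Omega)\frac{\log(1+\kappa)}\kappa .
$$

Together with (2.2) and (2.4), this proves the lemma. □

The idea in Step 1 of crossing the boundary one coordinate at a time is adapted from the projection inequality for weak antichains [13].

**Theorem 2.1** (Theorem of alternative without convexity). *Let $m\ge2$, let $h:\Gamma\to\mathbb R^m_+$ be arbitrary, and let $b$ be of class $a$. For every $\kappa>0$,*

$$
\mathbb P(b\in I,\ b\text{ has no max certificate of ratio }\kappa)\le\beta(\kappa)\,\mathbb P(b\in I),\tag{2.6}
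$$

$$
\mathbb P(b\in I,\ b\text{ has no sum certificate of ratio }\kappa)\le B(\kappa)\,\mathbb P(b\in I),\tag{2.7}
$$

*where*

$$
B(\kappa)=\beta\Big(\frac\kappa{m-1}\Big)\le a^2m(m-1)^3\,\frac{\log(1+\kappa)}{\kappa^2}.
$$

**Proof.** Let $U$ be the set of $b\in I$ with no max certificate of ratio $\kappa$, and let $L$ be a bounded lower set. Apply both lemmas with a ratio $\kappa_0<\kappa$ and with $\Omega=\operatorname{int}(I\cap L)$, which differs from $I\cap L$ by a null set. Letting $\kappa_0\uparrow\kappa$ gives

$$
\mu(U\cap L)\le\beta(\kappa)\mu(I\cap L).
$$

By monotone convergence, this also holds for unbounded lower sets. Take $L=\{w>\gamma\}$ and integrate over $\gamma>0$ to obtain (2.6).

If $b\in I$, at most $m-1$ constraints are slack at any $x$. Hence a max certificate of ratio $\kappa/(m-1)$ is a sum certificate of ratio $\kappa$, and (2.7) follows. □

**Theorem 2.2** (Sharpness). *Fix $m\ge2$ and $a\ge1$. Let $\Gamma$ consist of the standard unit vectors of $\mathbb R^m$, let $h(x)=x$, and let the $b_j$ be independent with $\mathbb P(b_j\le t)=t^a$ on $(0,1)$. Then $b\in I$ almost surely. As $\kappa\to\infty$, the probability that $b$ has neither kind of certificate of ratio $\kappa$ is at least*

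$$
(1-o(1))\,a^2m(m-1)\frac{\log\kappa}{\kappa^2}.
$$

*Thus the leading constant in (2.6) and the order in (2.7) are optimal.*

**Proof.** Every $b\in(0,1)^m$ lies in $I$. Testing a certificate of either kind at the $i$th and $j$th unit vectors, where $i\ne j$, gives

$$
\kappa v_i(1-b_i)>v_jb_j,\qquad \kappa v_j(1-b_j)>v_ib_i .
$$

Put $W_j=(1-b_j)/b_j$ and $\varepsilon=\kappa^{-2}$. Multiplying these inequalities shows that no certificate exists on the event $A_{ij}=\{W_iW_j\le\varepsilon\}$.

The $W_j$ are independent with density $a(1+z)^{-a-1}$ on $(0,\infty)$. Fix $\eta>0$. For $\varepsilon<\eta^2$, integration over $\varepsilon/\eta\le W_i\le\eta$ gives

$$
\mathbb P(A_{ij})\ge a^2(1+\eta)^{-2a-2}\,\varepsilon\log(\eta^2/\varepsilon).
$$

For distinct $i,j,k$,

$$
\mathbb P(A_{ij}\cap A_{ik})\le\int_0^\infty a\min\{1,a\varepsilon/z\}^2\,dz=2a^2\varepsilon .
$$

Events with disjoint index pairs are independent, and each has probability $O(\varepsilon\log(1/\varepsilon))$ by (2.6). Their intersection thus has probability $O(\varepsilon)$. Bonferroni's inequality now gives

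$$
\mathbb P\Big(\bigcup_{i<j}A_{ij}\Big)\ge\binom m2a^2(1+\eta)^{-2a-2}\,\varepsilon\log(1/\varepsilon)-O(\varepsilon).
$$

Since $\log(1/\varepsilon)=2\log\kappa$ and $\eta$ is arbitrary, the result follows. □

For $q>1$, put

$$
\Lambda(q)=\int_0^1\frac{u\,du}{u+q(1-u)}=\frac{q\log q-q+1}{(q-1)^2}.
$$

**Theorem 2.3.** *For $m=2$, $a=1$ and $\kappa>1$, the smallest constant that can replace $B(\kappa)$ in (2.7) is $\Lambda(\kappa^2)$.*

**Proof.** In Theorem 2.2 we have $\mathbb P(A_{12})=\Lambda(\kappa^2)$, so no smaller constant works.

For the upper bound, use the notation of Lemma 2.2 with $k=2$. Let $1<\kappa_0<\kappa$ and $q=\kappa_0^2$. Suppose that $b=(y,t)\in\Omega$ satisfies

$$
V(y)-t\ge\int_0^{V(y)}\frac{\rho(y,\tau)}{\rho(y,\tau)+q(1-\rho(y,\tau))}\,d\tau.\tag{2.8}
$$

Take $v_1=\kappa_0(V(y)-t)/y$ and $v_2=1$. We claim that $\sum_jv_j\varphi_{\kappa_0}(h_j(x)-b_j)\ge0$ for all $x$.

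If $h_1(x)\le y$, then $h_2(x)\ge V(y)$. Hence $\kappa_0(h_2(x)-t)\ge v_1y\ge v_1(y-h_1(x))$, as required.

If $h_1(x)=(1+e)y$ with $e>0$, and $h_2(x)<t$, then (2.3) and (2.8) give

$$
(V(y)-t)(1+qe)\ge V(y)-h_2(x).
$$

This rearranges to $\kappa_0v_1(h_1(x)-y)\ge t-h_2(x)$. In the remaining case neither constraint is slack, so the claim holds.

Since $b\in\operatorname{int}I$, we have $\inf_x\sum_jv_j(h_j(x)-b_j)^+>0$. Therefore $v$ is a sum certificate of ratio $\kappa$. By (2.5), the subset of $\Omega$ on which (2.8) fails has area at most $\Lambda(q)\mu(\Omega)$. Let $\kappa_0\uparrow\kappa$ and conclude as in Theorem 2.1. □

**Remark 2.1.** A penalty argument bounds each slack by $b_j$ and seeks $v$ with

$$
\kappa\sum_jv_j(h_j(x)-b_j)^+>\sum_jv_jb_j\quad\text{for all }x\in\Gamma.
$$

This forces $(1+1/\kappa)b\in I$. If $I$ has finite positive volume and $b$ is uniform on $I$, that condition fails with probability $1-(1+1/\kappa)^{-m}\sim m/\kappa$, whatever the system. No choice of penalty weights can therefore yield (2.7) in this way. For large $\kappa$, Theorem 2.1 certifies most of the right-hand sides that this argument loses.

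**Remark 2.2.** Given $b\in I$, consider the infimum of the ratios for which a sum certificate exists. By (2.7), its conditional moment of any positive order less than $2$ is bounded independently of $h$. By Theorem 2.2, its second moment can be infinite.

For $m\ge3$, we have not determined the best leading constant for sum certificates. It lies between $a^2m(m-1)$ and $a^2m(m-1)^3$.

**Remark 2.3.** The lower bound on $h$ is needed. If $h$ takes the values $(1,-\kappa)$ and $(-\kappa,1)$, then no $b\in(0,1)^2$ has a certificate of ratio $\kappa$.

## 3. Duality of generalized fractional programming

Along with (D$_2$), we consider its surrogate form in the sense of Greenberg and Pierskalla [14], in which Xu's term serves as a single constraint:

$$
\sup_{v>0}\ \inf_{x\in K}\{r(x)\mid H(x,v)\le0\}.\tag{S}
$$

Write $\operatorname{val}$ for the optimal value. Feasible points of (P) satisfy $H\le0$, and $r+H\le r$ wherever $H\le0$. Hence

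$$
\operatorname{val}(D_2)\le\operatorname{val}(S)\le\theta(b).
$$

All three values are nonincreasing in $b$, and so are measurable.

**Theorem 3.1.** *Suppose that $m\ge2$, that (1.1) holds, that $r$ is bounded below and that the $g_i$ are bounded above. If $b$ is of class $a$, then*

$$
\mathbb P\big(\theta(b)=+\infty,\ \operatorname{val}(D_2)<+\infty\big)\le B(\kappa)\,\mathbb P(\theta(b)=+\infty).
$$

**Proof.** Take $\Gamma=K$. If $v$ is a sum certificate of ratio $\kappa$, then $\inf_xH(x,v)>0$ by (1.2). Replacing $v$ by $sv$ and letting $s\to\infty$ gives $\operatorname{val}(D_2)=+\infty$. Now apply (2.7). □

**Theorem 3.2.** *Suppose that $m\ge2$, that (1.1) holds and that $b$ is of class $a$. For every $\gamma\in\mathbb R$,*

$$
\mathbb P\big(\operatorname{val}(S)<\gamma\le\theta(b)\big)\le B(\kappa)\,\mathbb P(\theta(b)\ge\gamma).\tag{3.1}
$$

*If also $r\ge0$ and $\mathbb E\,\theta(b)<\infty$, then*

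$$
\mathbb E\,[\theta(b)-\operatorname{val}(S)]\le B(\kappa)\,\mathbb E\,\theta(b).\tag{3.2}
$$

**Proof.** Take $\Gamma=\{x\in K\mid r(x)<\gamma\}$. If this set is empty, the left side of (3.1) is zero. Otherwise $I=\{b\mid\theta(b)\ge\gamma\}$. By (1.2), a sum certificate $v$ makes $H(\cdot,v)$ positive on $\Gamma$, so that $\operatorname{val}(S)\ge\gamma$. Thus (2.7) gives (3.1). Integration over $\gamma>0$ gives (3.2). □

**Example 3.1.** Let $K$ consist of $0$ and the standard unit vectors of $\mathbb R^m$. Take $p=2$ and

$$
h(x)=x,\qquad f_1(x)=1-\sum_jx_j,\quad g_1=1,\qquad f_2=\kappa f_1,\quad g_2=\kappa .
$$

Let $b$ be as in Theorem 2.2, so that $\theta(b)=1$. On $\bigcup A_{ij}$, every $v$ has $H(x,v)\le0$ at some unit vector $x$, and hence $\operatorname{val}(S)=0$. If $0$ is removed from $K$, then (P) is infeasible, while $\operatorname{val}(D_2)\le0$ on the same event. The order $\kappa^{-2}\log\kappa$ is therefore optimal in Theorems 3.1 and 3.2.

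**Remark 3.1.** One cannot replace (S) by (D$_2$) in (3.2). In Example 3.1 with $a=1$ and $0\in K$, give the first unit vector the weight

$$
\omega=\frac{b_1}{b_1+\kappa(1-b_1)}
$$

and give $0$ the weight $1-\omega$. For every $v$, the weighted mean of $H(\cdot,v)$ is nonpositive, so $\operatorname{val}(D_2)\le1-\omega$. The mean gap of (D$_2$) is thus at least $\Lambda(\kappa)\sim\kappa^{-1}\log\kappa$.

## 4. Duality under equality constraints

For equality constraints, no exceptional right-hand sides arise when $\kappa>1$ and the data are continuous on a compact set. Let $\theta^=(b)$ be the infimum of $r$ over $\{x\in K\mid h(x)=b\}$. Let (D$_2^=$) be Xu's second dual for the $2m$ inequalities $h_j-b_j\le0$ and $b_j-h_j\le0$. Put

$$
Z=\{x\in K\mid g_1(x)=\dots=g_p(x)\}.
$$

**Theorem 4.1.** *Suppose that $K$ is compact and that $f_i$, $g_i$, $h_j$ are continuous, with $g_i>0$. For every $b\in\mathbb R^m$,*

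$$
\operatorname{val}(D_2^=)=\min\Big\{\theta^=(b),\ \sup_{\lambda\in\mathbb R^m}\inf_{x\in Z}\Big[r(x)+\frac{\lambda^T(h(x)-b)}{g_1(x)}\Big]\Big\}.
$$

*In particular, there is no duality gap if $Z$ is empty.*

**Proof.** Define

$$
\alpha_\pm(x)=\frac12\Big(\frac1{\min_ig_i(x)}\pm\frac1{\max_ig_i(x)}\Big).
$$

Then $\max_i t/g_i=\alpha_+t+\alpha_-|t|$, and $\alpha_-$ vanishes exactly on $Z$. Let $\lambda_j$ and $\sigma_j$ be the difference and the sum of the two multipliers of the $j$th equation. They are restricted only by $\sigma_j>|\lambda_j|$, and the Lagrangian is

$$
r+\alpha_+\lambda^T(h-b)+\alpha_-\sum_j\sigma_j|h_j-b_j| .
$$

We finish with the classical penalty argument. Fix $\lambda$ and let all $\sigma_j$ increase to $+\infty$. These continuous functions increase on the compact set $K$, so their minima converge to the infimum of their pointwise limit. That limit equals $r$ at feasible points, equals $r+\lambda^T(h-b)/g_1$ on $Z$, and is $+\infty$ elsewhere. Taking the supremum over $\lambda$ gives the formula. □
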